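\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[T1]{fontenc}
\usepackage{lmodern,microtype}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}
\newcommand{\E}{\mathbb E}
\newcommand{\N}{\mathbb N}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Pois}{\operatorname{Pois}}
\newcommand{\Av}{\operatorname{Av}}
\newcommand{\cA}{\mathcal A}
\newcommand{\cP}{\mathcal P}
\newcommand{\bx}{\boldsymbol x}
\newcommand{\hH}{\widehat H}
\newcommand{\hZ}{\widehat Z}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}
\title{A short proof of the Ghirlanda--Guerra identities and\\
cavity equations for regularized diluted spin glass models}
\author{Claude}
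\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle
\begin{abstract}
Consider a diluted Ising spin glass with countably many clause types,
whose laws are symmetric in the inputs and satisfy weighted first and
second moment bounds. Panchenko showed that two perturbations of
vanishing free energy per spin produce a subsequential spin limit for
which the Ghirlanda--Guerra identities, the cavity equations and the
Aizenman--Sims--Starr lower bound all hold. We give a shorter proof, for
the same perturbed models and under the same assumptions. It rests on
one free energy identity, for the addition of a single site in the
presence of a source term. At zero source this identity gives the cavity
functional. Iterating it and expanding in the source gives all the
cavity equations.
\end{abstract}

\section{The setting and the theorem}

We give a new proof of \cite[Theorem 1.1]{Note}, the cavity lower bound
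behind the M\'ezard--Parisi formula of \cite{MPformula}. That theorem
joins the Poisson perturbation of \cite{Spins}, which enforces the cavity
equations, with the Gaussian perturbation of \cite[Section 3.2]{SKbook},
which enforces the Ghirlanda--Guerra identities \cite{GG}. The two were
already used together in \cite{rRSB}. Other recent approaches to the
M\'ezard--Parisi formula \cite{OpenAI,FdS} work with different
perturbations.

The proof in \cite{Note} splits a system on $N+s$ sites into an auxiliary
bulk and $s$ cavity sites. It then follows free energies and replica
observables separately, through each approximation and into the limit.
Two observations replace this analysis. First, the spin law is encoded by
the free energies $\E\log\la e^h\ra$, where the source $h$ is a function
of sampled spins. In this encoding the equations for $s$ sites are
iterates of the equation for one site. Second, the system on $N+1$ sites
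with the correction field added has the same clauses as the system on $N$
sites with the cavity field added, except for clauses that contain the
new site more than once. Together these give a single identity,
Lemma~\ref{lem:site}. We need no bulk Gibbs measure, no decomposition
with several sites, no Gaussian interpolation, and no continuity lemma
for ratios of Gibbs averages. The Gaussian part is also shorter. One
inequality controls thermal and disorder fluctuations at once, and
Fatou's lemma selects coefficients that do not depend on the volume.

Several ingredients are borrowed. The bound by increments, and the
splitting of two Gaussian fields into a common part and remainders,
belong to the scheme of Aizenman, Sims and Starr \cite{ASS,SKbook}.
Lemma~\ref{lem:absorb} is the Poisson shift argument of \cite{Spins} and
\cite[Lemma 4.1]{Note}, a form of stochastic stability \cite{AC}. The
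cavity factors at two volumes are coupled as in \cite[Section 4.3]{Note}.
The route to the Ghirlanda--Guerra identities through concentration,
convexity and averaging over coefficients is that of \cite{GG,SKbook}.
Expanding a logarithm into replica moments is a familiar device
\cite{FL,PT}, and additivity of $\E\log\la e^h\ra$ over independent
fields appears in \cite{Spins} as a consequence of the invariance
equations. These borrowed steps are proved again below. Besides textbook
facts, we quote only the Efron--Stein inequality and the Aldous--Hoover
theorem.

\paragraph{Acknowledgement about the use of AI.}
An AI system, Claude, produced both the argument and the text.

\subsection{The clauses}

Write $[N]=\{1,\ldots,N\}$ and $\Sigma_N=\{-1,1\}^N$, and let $\|\cdot\|$
be the supremum norm. The symbol $\pi(t)$, with or without subscripts,
denotes a Poisson variable of mean $t$. Newly introduced random objects
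are independent of all earlier ones unless we couple them.

Each element $a$ of a finite or countable set $\cA$ carries an arity
$d_a\ge2$, an intensity $\lambda_a>0$ and a random clause
$\theta_a:\{-1,1\}^{d_a}\to\mathbb R$. Permuting the inputs of $\theta_a$
does not change its law. There is also a random unary field
$u:\{-1,1\}\to\mathbb R$. With $U=\|u\|$ and $J_a=\|\theta_a\|$, our
standing assumption is
\begin{equation}\label{eq:moments}
 K_r:=\E U^r+\sum_{a\in\cA}\lambda_ad_a^2\,\E J_a^r<\infty
 \qquad(r=1,2).
\end{equation}
Using independent copies of $u$ and $\theta_a$, and independent uniform
indices in $[N]$, set
\[
 H_N(\sigma)=\sum_{i\le N}u_i(\sigma_i)
 +\sum_{a\in\cA}\sum_{j\le\pi_a(N\lambda_a)}
   \theta_{a,j}(\sigma_{i_{a,j,1}},\ldots,\sigma_{i_{a,j,d_a}}),
 \qquad\sigma\in\Sigma_N.
\]
For any random Hamiltonian let $\Phi(H)=\E\log\sum_\sigma e^{H(\sigma)}$.
The free energy per spin is $F_N=\Phi(H_N)/N$, and $|F_N-\log2|\le K_1$.

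\subsection{Spin laws and their identities}

It is convenient to give every input of every fresh clause its own site
label. We therefore label sites by the countable set
\[
 S=\N\cup S_0\cup S_1\cup\cdots,\qquad S_i=\{i\}\times\cA\times\N\times\N,
\]
and put $\Omega=\{-1,1\}^S$. For $\omega\in\Omega$, $\varsigma=\pm1$ and
$i\ge1$, the cavity fields and the correction field are
\begin{align*}
 A_i(\omega,\varsigma)&=u_i(\varsigma)
 +\sum_{a\in\cA}\sum_{j\le\pi_{i,a}(\lambda_ad_a)}
  \theta_{i,a,j}(\omega_{i,a,j,1},\ldots,\omega_{i,a,j,d_a-1},\varsigma),\\
 B(\omega)&=\sum_{a\in\cA}\sum_{j\le\pi_{0,a}(\lambda_a(d_a-1))}
  \theta_{0,a,j}(\omega_{0,a,j,1},\ldots,\omega_{0,a,j,d_a}),
\end{align*}
built from fresh copies of $u$ and $\theta_a$. Thus $A_i$ reads only the
block $S_i$, and $B$ reads only $S_0$. Let $W$ be the sum of the norms of
the terms of $A_1$. By the formulas for compound Poisson sums,
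\begin{equation}\label{eq:W}
 \E W\le K_1,\qquad\Var W\le K_2.
\end{equation}
The corresponding sum for $B$ is stochastically smaller than $W$. So
almost surely the series converge uniformly and define continuous
functions of $\omega$.

A random spin law is a random probability measure $G$ on
$\{m\in L^2([0,1]):|m|\le1\}$. Take independent uniform variables
$(v_k)_{k\in S}$ on $[0,1]$, and let $\la\cdot\ra_m$ be the average over
independent spins $\omega_k$ with means $m(v_k)$. The bracket
$\la\cdot\ra=\int\la\cdot\ra_m\,G(dm)$ averages over $(m,\omega)$, or
over independent replicas $(m^\ell,\omega^\ell)$ of this pair. The
expectation $\E$ averages everything else. Let $\mu_G$ be the law of
$(\omega^\ell)_{\ell\ge1}$ under $\E\la\cdot\ra$, and let
$R_{\ell,\ell'}=\int_0^1m^\ell m^{\ell'}dv$ for $\ell\ne\ell'$.

We say that $G$ satisfies the spin Ghirlanda--Guerra identities if
\begin{equation}\label{eq:GG}
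 n\,\E\la f\psi(R_{1,n+1})\ra
 =\E\la f\ra\,\E\la\psi(R_{1,2})\ra+\sum_{\ell=2}^n\E\la f\psi(R_{1,\ell})\ra
\end{equation}
for all $n\ge2$ and all bounded Borel functions
$f=f(\omega^1,\ldots,\omega^n)$ and $\psi:[-1,1]\to\mathbb R$. Next put
\begin{gather*}
 e^{A_i(m,\varsigma)}=\la e^{A_i(\omega,\varsigma)}\ra_m,\qquad
 e^{B(m)}=\la e^{B(\omega)}\ra_m,\\
 e^{A_i(m)}=\Av_\varsigma e^{A_i(m,\varsigma)},\qquad
 \xi_i(m)=e^{-A_i(m)}\Av_\varsigma\varsigma e^{A_i(m,\varsigma)},
\end{gather*}
where $\Av_\varsigma$ is the uniform average over $\varsigma=\pm1$.
Distinct clauses read distinct spins, so $\la\cdot\ra_m$ factorizes over
them. Hence these are the fields of \cite{Note}, where each $e^{\theta_a}$
is extended multilinearly to magnetizations. The cavity equations require
that, for all $s,n\ge1$ and all finite $C_1,\ldots,C_n\subset\N$,
\begin{equation}\label{eq:SC}
 \E\prod_{\ell\le n}M_\ell=\E\prod_{\ell\le n}V_\ell,
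\end{equation}
where $\Lambda(m)=\exp\sum_{i\le s}A_i(m)$ and
\[
 M_\ell=\Bigl\la\prod_{i\in C_\ell}m(v_i)\Bigr\ra,\qquad
 V_\ell=\frac1{\la\Lambda\ra}\Bigl\la\Lambda(m)
   \prod_{i\in C_\ell,\,i\le s}\xi_i(m)
   \prod_{i\in C_\ell,\,i>s}m(v_i)\Bigr\ra.
\]
Finally, the cavity functional is
\[
 \cP(G)=\log2+\E\log\la e^{A_1(m)}\ra-\E\log\la e^{B(m)}\ra.
\]

The theorem concerns the regularized Hamiltonians $\hH_{N,\bx}$ of
\cite{Note}, their spin laws $\mu_{N,\bx}$ and their one-site increments
$D_N(\bx)$. We recall them in Section~\ref{sec:models}.

\begin{theorem}[Cavity lower bound with both families of identities]
\label{thm:main}
Assume \eqref{eq:moments}. Then $N^{-1}\Phi(\hH_{N,\bx})-F_N\to0$
uniformly over $\bx\in[0,3]^\N$. Moreover, there are a deterministic
$\bx\in[1,2]^\N$, volumes $N_j\to\infty$ and a random spin law $G$ such
that $\mu_{N_j,\bx}\to\mu_G$ weakly, $G$ satisfies \eqref{eq:GG} and
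\eqref{eq:SC}, and
\[
 \cP(G)=\lim_{j\to\infty}D_{N_j}(\bx)\le\liminf_{N\to\infty}F_N.
\]
\end{theorem}

This contains every assertion of \cite[Theorem 1.1]{Note}, where $\bx$ is
allowed to vary with $j$.

\section{The regularized models}\label{sec:models}

At volume $N$, let $I=(I_k)_{k\in S}$ be independent uniform indices in
$[N]$. For $\sigma\in\Sigma_N$ write
$\sigma_I=(\sigma_{I_k})_{k\in S}\in\Omega$. A \emph{cavity factor} is a
copy of the random function
$\sigma\mapsto\log\Av_\varsigma e^{A_1(\sigma_I,\varsigma)}$, with its own
clauses, unary field and indices. Let $c_N=N^{1/4}$ and $s_N=N^{3/8}$,
and let $C_N$ be the sum of $\pi(c_N)$ independent cavity factors. For
$\bx=(x_p)\in[0,3]^\N$ define
\[
 \hH_{N,\bx}=H_N+C_N+s_N\sum_{p\ge1}2^{-p}x_pg_{N,p},\qquad
 g_{N,p}(\sigma)=N^{-p/2}\sum_{i_1,\ldots,i_p\le N}
   g_{i_1\ldots i_p}\sigma_{i_1}\cdots\sigma_{i_p},
\]
with independent standard Gaussian coefficients. The Gaussian part has
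variance at most $3s_N^2$ at each $\sigma$. Let $\hZ_N$ and
$\la\cdot\ra_N$ be the partition function and the Gibbs average, and put
\[
 D_N(\bx)=\Phi(\hH_{N+1,\bx})-\Phi(\hH_{N,\bx}).
\]
We often omit $\bx$. Constants denoted by $C$ depend only on $K_1$ and
$K_2$.

Let $\mu_{N,\bx}$ be the law of $(\sigma_I^\ell)_{\ell\ge1}$ under
$\E\la\cdot\ra_N$, where the $\sigma^\ell$ are Gibbs replicas and $\E$
includes $I$. These laws live on a compact space and are separately
exchangeable in sites and replicas. The Aldous--Hoover theorem
\cite{Aldous,Hoover} says that every separately exchangeable array is
distributed as $(\chi(w,w_\ell,v_k,z_{k,\ell}))_{k,\ell}$, for a
measurable $\chi$ and independent uniform arguments. So every
subsequential limit has the form $\mu_G$: take for $G$ the law of
$m=\int_0^1\chi(w,w_1,\cdot,z)\,dz$ given $w$.

We compare Hamiltonians by the inequalities
\begin{equation}\label{eq:compare}
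 |\Phi(H)-\Phi(H')|\le\E\|H-H'\|,\qquad
 0\le\Phi(H+g)-\Phi(H)\le\tfrac12\max_\sigma\E g(\sigma)^2.
\end{equation}
The first holds for any coupling. In the second, $g$ is a centered
Gaussian field independent of $H$, and both bounds are Jensen's
inequality applied to $\E\log\la e^g\ra_H$.

\begin{lemma}[Mean and variance]\label{lem:var}
For all $\bx\in[0,3]^\N$,
\[
 |\Phi(\hH_N)-NF_N|\le CN^{3/4},\qquad\Var\log\hZ_N\le CN.
\]
\end{lemma}
\begin{proof}
By \eqref{eq:W} and \eqref{eq:compare}, the first quantity is at most
$K_1c_N+\frac32s_N^2$. The Efron--Stein inequality
\cite[Theorem 3.1]{BLM} gives $\Var X\le\sum_k\E(X-X_k)^2$ when
$X\in L^2$ is a function of independent variables and $X_k$ does not
depend on the $k$th one. It extends to countably many variables by
martingale convergence. So if $\hH_N=\sum_kh_k$ with independent pieces
$h_k$, deleting one piece at a time gives
$\Var\log\hZ_N\le\sum_k\E\|h_k\|^2$.

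Split $H_N$ into $N$ pieces, each with one unary field and
$\Pois(\lambda_a)$ clauses of every type $a$. They contribute at most
$N\,\E W^2$. Take $C_N$ as one piece, contributing at most
$(c_N+c_N^2)\E W^2$. Take each Gaussian monomial as a piece; together
these contribute at most $3s_N^2$.
\end{proof}

\section{The Ghirlanda--Guerra identities}\label{sec:GG}

In finite volume write
$R_{\ell,\ell'}=N^{-1}\sum_{i\le N}\sigma_i^\ell\sigma_i^{\ell'}$. Fix
$p\ge1$, let $g=g_{N,p}$, and let $t=s_N2^{-p}x_p$ be the coefficient of
$g$ in $\hH_N$. For a function $f$ of $n$ replicas, Gaussian integration
by parts gives
\begin{equation}\label{eq:IBP}
 \E\la fg(\sigma^1)\ra_N
 =t\,\E\Bigl\la f\Bigl(1+\sum_{\ell=2}^nR_{1,\ell}^p-nR_{1,n+1}^p\Bigr)\Bigr\ra_N,
 \qquad
 \E\la g\ra_N=t\bigl(1-\E\la R_{1,2}^p\ra_N\bigr).
\end{equation}
Put $\Delta_{N,p}(\bx)=\E\la|g-\E\la g\ra_N|\ra_N$, and let $\nu$ be the
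product of uniform measures on $[1,2]^\N$.

\begin{lemma}[Fluctuations of the Gaussian terms]\label{lem:fluct}
For all $N,p\ge1$, $\int\Delta_{N,p}\,d\nu\le C2^pN^{1/4}$.
\end{lemma}
\begin{proof}
Freeze the coefficients other than $x_p$. Then $t$ is uniform on
$[b,2b]$, where $b=2^{-p}s_N$. Let $X(t)=\log\hZ_N$ and
$\phi(t)=\E X(t)$. The function $\phi$ is convex, and by \eqref{eq:IBP}
its derivative $\phi'=\E\la g\ra_N$ lies in $[0,6b]$ on $[0,3b]$. For
$0<y\le b$, Jensen's inequality and $e^{|z|}\le e^z+e^{-z}$ give the
Chernoff-type bound
\[
 y\la|g-\phi'(t)|\ra_N
 \le\log\sum_\pm\la e^{\pm y(g-\phi'(t))}\ra_N
 \le\log2+\max_\pm\bigl[X(t\pm y)-X(t)\mp y\phi'(t)\bigr].
\]
By Lemma~\ref{lem:var}, replacing $X$ by $\phi$ at these three points
costs at most $C\sqrt N$ in expectation. Convexity then yields
\[
 \Delta_{N,p}\le C\sqrt N/y+\phi'(t+y)-\phi'(t-y).
\]
The integral of the last difference over $[b,2b]$ is
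$\int_{2b-y}^{2b+y}\phi'-\int_{b-y}^{b+y}\phi'\le12by$, so its average is
at most $12y$. Take $y=2^{-p}N^{1/4}$.
\end{proof}

\begin{proposition}[The identities in the limit]\label{prop:GG}
Fix $\bx\in[1,2]^\N$. Suppose that, along a sequence of volumes,
$\mu_N\to\mu_G$ and $\Delta_{N,p}=o(s_N)$ for each $p$. Then $G$
satisfies \eqref{eq:GG}.
\end{proposition}
\begin{proof}
Let $f$ depend on finitely many coordinates of
$\omega^1,\ldots,\omega^n$, and evaluate it at
$\omega^\ell=\sigma_I^\ell$. Computing
$\E\la f\cdot(g(\sigma^1)-\E\la g\ra_N)\ra_N$ from \eqref{eq:IBP}, we get
\[
 \Bigl|\E\la f\ra_N\E\la R_{1,2}^p\ra_N
 +\sum_{\ell=2}^n\E\la fR_{1,\ell}^p\ra_N-n\,\E\la fR_{1,n+1}^p\ra_N\Bigr|
 \le\frac{\|f\|\Delta_{N,p}}t\longrightarrow0.
\]
Let $Q\subset S$ consist of $p$ sites that $f$ does not read. Averaging
over $(I_k)_{k\in Q}$ shows that
$\E\la fR_{1,\ell}^p\ra_N=\int f\prod_{k\in Q}\omega_k^1\omega_k^\ell\,d\mu_N$
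for $\ell\ne1$. The same formula holds for $G$ and $\mu_G$. So each term
converges, and \eqref{eq:GG} holds for $\psi(r)=r^p$. It is trivial for
$\psi=1$. Finite signed measures on $[-1,1]$ are determined by their
moments, which gives all $\psi$. A monotone class argument then gives
all $f$.
\end{proof}

\section{Adding one site with a source}\label{sec:site}

A \emph{source} is a possibly random continuous function $h$ on $\Omega$
with $\E\|h\|<\infty$, independent of the system and of its sampled
sites. A \emph{cylinder function} is a deterministic function of finitely
many coordinates. For a source $h$ and $i\in\N$ define
\[
 \Psi_N(h)=\E\log\la e^{h(\sigma_I)}\ra_N,\qquad
 T_ih(\omega)=\log\Av_\varsigma
   \exp\bigl(h(\omega^{i\to\varsigma})+A_i(\omega,\varsigma)\bigr),
\]
where $\omega^{i\to\varsigma}$ is $\omega$ with coordinate $i$ replaced by
$\varsigma$. Thus $T_i$ turns site $i$ into a cavity site, and
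$(T_i0)(\sigma_I)$ is a cavity factor. Both maps are Lipschitz:
\begin{equation}\label{eq:Lip}
 |\Psi_N(h)-\Psi_N(h')|\le\E\|h-h'\|,\qquad\|T_ih-T_ih'\|\le\|h-h'\|.
\end{equation}

\begin{lemma}[The one-site identity]\label{lem:site}
Let $i\in\N$, and let $h$ be a cylinder function that does not read
$S_0\cup S_i$. Uniformly over $\bx\in[0,3]^\N$,
\begin{equation}\label{eq:site}
 D_N+\Psi_{N+1}(h+B)=\log2+\Psi_N(T_ih)+O(N^{-1/4}).
\end{equation}
\end{lemma}
\begin{proof}
After adding $\Phi(\hH_N)$ to both sides, we must compare $\Phi(H')$ and
$\Phi(H'')$, where for $\sigma=(\rho,\varsigma)\in\Sigma_N\times\{-1,1\}$
\begin{align*}
 H'(\sigma)&=\hH_{N+1}(\sigma)+B(\sigma_{I'})+h(\sigma_{I'}),\\
 H''(\sigma)&=\hH_N(\rho)+A_i(\rho_I,\varsigma)
      +h\bigl((\rho_I)^{i\to\varsigma}\bigr).
\end{align*}
Here $I'$ is sampled from $[N+1]$ and $I$ from $[N]$. By symmetry between
sites, we may set $I'_i=N+1$ without changing $\Phi(H')$. Each
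Hamiltonian is a sum of five independent parts: unary fields, clauses,
cavity factors, the source and the Gaussian field. The $N+1$ unary fields
have the same law on both sides. We compare the other parts using
\eqref{eq:compare}.

\emph{Clauses.} Fix a type and drop it from the notation. In $H'$ the
number of clauses is Poisson with mean
$\lambda(N+1)+\lambda(d-1)=\lambda(N+d)$, and their index tuples are
uniform on $[N+1]^d$. In $H''$ the mean is $\lambda N+\lambda d$, which is
the same. By symmetry of the clause law, we may move $\varsigma$ to a
uniformly random position in each clause of $A_i$. Then the $N^d$ tuples
that avoid $N+1$ share the intensity $\lambda N$, and the $dN^{d-1}$
tuples that contain it once share the intensity $\lambda d$. Both kinds
receive $\lambda N^{1-d}$ per tuple. So the tuples of $H''$ are uniform
among those containing $N+1$ at most once.

We thus obtain the clauses of $H''$ from those of $H'$ by resampling, from
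this uniform law, each tuple that contains $N+1$ at least twice. A tuple
is resampled with probability $q\le\min(1,d/N)^2$, so
$(N+d)q\le2d^2/N$. Resampling changes a clause by at most $2J$. Summed
over types, the expected cost is at most $4K_1/N$.

\emph{Cavity factors and source.} Delete $\Pois(c_{N+1}-c_N)$ factors from
$C_{N+1}$, at expected cost at most $K_1(c_{N+1}-c_N)$. In the remaining
$\Pois(c_N)$ factors, resample from $[N]$ every index equal to $N+1$. A
clause of type $a$ is affected with probability at most $d_a/N$, so this
costs at most $2K_1c_N/N$. Do the same with the finitely many indices
$I'_k$, $k\ne i$, read by $h$, at cost $O(1/N)$. We obtain the cavity
factors and the source of $H''$, at total cost $O(N^{-3/4})$.

\emph{Gaussian fields.} Let
$g^\circ(\rho)=s_N\sum_p2^{-p}x_p\bigl(\frac N{N+1}\bigr)^{p/2}g_{N,p}(\rho)$.
The coefficient of each tuple $(i_1,\ldots,i_p)$ has no larger variance in
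$g^\circ$ than in either of the two Gaussian fields. Hence each field is
distributed as $g^\circ$ plus an independent centered Gaussian remainder.
At every configuration the remainder has variance at most
\[
 \sum_{p\ge1}4^{-p}x_p^2\Bigl(s_{N+1}^2-s_N^2\Bigl(\frac N{N+1}\Bigr)^p\Bigr)
 \le9\sum_{p\ge1}4^{-p}\Bigl(s_{N+1}^2-s_N^2+\frac{ps_N^2}N\Bigr)
 =O(N^{-1/4}).
\]
The second inequality in \eqref{eq:compare} removes both remainders at
this cost.
\end{proof}

\begin{lemma}[Absorbing fresh terms]\label{lem:absorb}
Let $i$ and $h$ be as in Lemma~\ref{lem:site}, and let $Y=T_i0$ or $Y=B$.
Then
\[
 \Psi_N(h+Y)-\Psi_N(Y)=\Psi_N(h)+o(1).
\]
\end{lemma}
\begin{proof}
For a deterministic Hamiltonian $H$ on $\Sigma_N$ let
$X(H)=\E_I\log\la e^{h(\sigma_I)}\ra_H$, so that $|X|\le\|h\|$. Since $h$
and $Y$ read disjoint sets of sites, the left side equals
$\E X(\hH_N+Y(\sigma_I))$, while $\Psi_N(h)=\E X(\hH_N)$.

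In law, adding $Y(\sigma_I)$ only increases Poisson counts already present
in $\hH_N$. The law of $\pi(t)+1$ has density $k\mapsto k/t$ with respect
to that of $\pi(t)$, so their total variation distance is
$\frac12\E|\pi(t)/t-1|\le t^{-1/2}$. This settles the case $Y=T_i0$, which
increases $\pi(c_N)$ by one. It also settles $Y=B$ if only finitely many
types are kept in $B$, because finitely many counts $\pi_a(N\lambda_a)$
then increase by independent amounts whose laws do not depend on $N$. By
\eqref{eq:Lip}, the omitted types change the left side by at most twice a
tail of the convergent series $\sum_a\lambda_ad_a\E J_a$, uniformly in $N$.
\end{proof}

\section{The cavity functional and the cavity equations}\label{sec:cavity}

\begin{proposition}[The one-site identity in the limit]\label{prop:cavity}
Fix $\bx\in[0,3]^\N$, and suppose that $\mu_N\to\mu_G$ along a sequence of
volumes. Then $D_N\to\cP(G)$ along this sequence, and $G$ satisfies
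\eqref{eq:SC}.
\end{proposition}
\begin{proof}
Let $\Psi(h)=\E\log\la e^{h(\omega)}\ra$ be the functional associated with
$G$. For deterministic continuous $h$, the moments
$\E\la e^{h(\sigma_I)}\ra_N^n=\int\exp\sum_{\ell\le n}h(\omega^\ell)\,d\mu_N$
converge to $\E\la e^h\ra^n$. Approximating the logarithm by polynomials
on $[e^{-\|h\|},e^{\|h\|}]$ gives $\Psi_N(h)\to\Psi(h)$. By dominated
convergence this holds for every source.

Subtract from \eqref{eq:site} its special case $h=0$, and apply
Lemma~\ref{lem:absorb} with $Y=B$ at volume $N+1$. For $i$ and $h$ as in
Lemma~\ref{lem:site}, this gives
\begin{equation}\label{eq:step}
 \Psi_{N+1}(h)=\Psi_N(T_ih)-\Psi_N(T_i0)+o(1).
\end{equation}

Suppose first that $h$ reads only sites in $\N$, and choose a site $i$ that
it does not read. Then $T_ih=h+T_i0$, so \eqref{eq:step} and
Lemma~\ref{lem:absorb} give $\Psi_{N+1}(h)\to\Psi(h)$. This extends to all
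cylinder functions by relabeling sites. Cylinder functions are uniformly
dense in $C(\Omega)$, so it extends to all sources by \eqref{eq:Lip} and
dominated convergence. Now \eqref{eq:site} with $h=0$ shows that
\[
 D_N\longrightarrow\log2+\Psi(T_10)-\Psi(B)=\cP(G).
\]

Next pass to the limit in \eqref{eq:step}, now allowing $h$ to read site
$i$. With $\kappa=\Psi(T_10)=\Psi(T_i0)$, we obtain
\begin{equation}\label{eq:fixed}
 \Psi(T_ih)=\Psi(h)+\kappa.
\end{equation}
By uniform approximation and conditioning, \eqref{eq:fixed} holds for every
source that is independent of $A_i$ and does not read $S_0\cup S_i$. Given
$s,n$ and $C_1,\ldots,C_n$, take
\[
 h(\omega)=\log\Bigl(1+\sum_{\ell\le n}t_\ell\prod_{i\in C_\ell}\omega_i\Bigr),
 \qquad\sum_{\ell\le n}|t_\ell|<1.
\]
The source $T_{i-1}\cdots T_1h$ is independent of $A_i$ and reads only
$\N\cup S_1\cup\cdots\cup S_{i-1}$. Applying \eqref{eq:fixed} $s$ times
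therefore gives $\Psi(T_s\cdots T_1h)=\Psi(h)+s\kappa$. By definition,
\[
 e^{T_s\cdots T_1h(\omega)}
 =\Av_{\varsigma_1,\ldots,\varsigma_s}
  \Bigl(1+\sum_{\ell\le n}t_\ell\prod_{i\in C_\ell,\,i\le s}\varsigma_i
      \prod_{i\in C_\ell,\,i>s}\omega_i\Bigr)
  \prod_{i\le s}e^{A_i(\omega,\varsigma_i)}.
\]
The spins are independent given $m$, so the bracket of this expression is
$\la\Lambda\ra(1+\sum_\ell t_\ell V_\ell)$. Hence
\[
 \E\log\la\Lambda\ra+\E\log\Bigl(1+\sum_{\ell\le n}t_\ell V_\ell\Bigr)
 =\E\log\Bigl(1+\sum_{\ell\le n}t_\ell M_\ell\Bigr)+s\kappa.
\]
Since $|V_\ell|,|M_\ell|\le1$, we may apply
$\partial_{t_1}\cdots\partial_{t_n}$ at zero under the expectations.
Dividing by $(-1)^{n-1}(n-1)!$ gives \eqref{eq:SC}.
\end{proof}

\section{The choice of coefficients and volumes}\label{sec:choice}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The first assertion follows from Lemma~\ref{lem:var}. Let
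$L=\liminf_NF_N$. By the same lemma, the numbers $\int D_N\,d\nu$ are the
increments of a sequence equal to $NF_N+o(N)$, so their lower limit is at
most $L$. Introduce the nonnegative penalty
\[
 \Gamma_N(\bx)=N^{-1/3}\sum_{p\ge1}4^{-p}\Delta_{N,p}(\bx).
\]
Lemma~\ref{lem:fluct} gives $\int\Gamma_N\,d\nu\to0$. By \eqref{eq:W} and
\eqref{eq:site} with $h=0$, the increments $D_N$ are bounded uniformly in
$N$ and $\bx$. So Fatou's lemma applies:
\[
 \int\liminf_N(D_N+\Gamma_N)\,d\nu\le\liminf_N\int(D_N+\Gamma_N)\,d\nu\le L.
\]
Fix $\bx\in[1,2]^\N$ at which the integrand on the left is at most $L$.
Choose volumes $N_j$ that realize this lower limit and along which
$\mu_{N_j,\bx}$ converges to some $\mu_G$. Then $\Gamma_{N_j}(\bx)$ is
bounded, so $\Delta_{N_j,p}(\bx)=O(N_j^{1/3})=o(s_{N_j})$ for each $p$.
Proposition~\ref{prop:GG} gives \eqref{eq:GG}.
Proposition~\ref{prop:cavity} gives \eqref{eq:SC} and
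$\cP(G)=\lim_jD_{N_j}(\bx)$. This limit is at most $L$ because
$\Gamma_N\ge0$.
\end{proof}

\section{The application to the REM perturbation}

The application in \cite[Section 7]{Note} starts from one clause type with
a symmetric law and a square-integrable norm. For fixed $\epsilon>0$ it
adds a Gaussian unary field and, for every $d\ge2$, a random energy model
(REM) type of arity $d$ and intensity one. The $2^d$ values of such a
clause are independent $N(0,\epsilon2^{-4d})$ variables. Bounding the
largest square by the sum of the squares gives
$(\E J_d)^2\le\E J_d^2\le\epsilon8^{-d}$, so \eqref{eq:moments} holds.
Theorem~\ref{thm:main} therefore yields \cite[Corollary 7.1]{Note}, which
is the lower bound used in \cite{MPformula}.

\begin{thebibliography}{99}
\bibitem{AC} M. Aizenman and P. Contucci. On the stability of the quenched state in mean-field spin-glass models. \emph{J. Statist. Phys.} \textbf{92} (1998), 765--783.
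\bibitem{ASS} M. Aizenman, R. Sims and S. L. Starr. Extended variational principle for the Sherrington-Kirkpatrick spin-glass model. \emph{Phys. Rev. B} \textbf{68} (2003), 214403.
\bibitem{Aldous} D. Aldous. Representations for partially exchangeable arrays of random variables. \emph{J. Multivariate Anal.} \textbf{11} (1981), 581--598.
\bibitem{BLM} S. Boucheron, G. Lugosi and P. Massart. \emph{Concentration Inequalities}. Oxford University Press (2013).
\bibitem{FL} S. Franz and M. Leone. Replica bounds for optimization problems and diluted spin systems. \emph{J. Statist. Phys.} \textbf{111} (2003), 535--564.
\bibitem{GG} S. Ghirlanda and F. Guerra. General properties of overlap probability distributions in disordered spin systems. Towards Parisi ultrametricity. \emph{J. Phys. A} \textbf{31} (1998), 9149--9155.
\bibitem{Hoover} D. N. Hoover. Row-column exchangeability and a generalized model for probability. In \emph{Exchangeability in Probability and Statistics}, North-Holland (1982), 281--291.
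\bibitem{OpenAI} OpenAI. \emph{The M\'ezard--Parisi formula for diluted spin glasses}. Preprint, \url{https://github.com/openai/math} (2026).
\bibitem{Spins} D. Panchenko. Spin glass models from the point of view of spin distributions. \emph{Ann. Probab.} \textbf{41} (2013), 1315--1361.
\bibitem{SKbook} D. Panchenko. \emph{The Sherrington--Kirkpatrick Model}. Springer, New York (2013).
\bibitem{rRSB} D. Panchenko. Structure of finite-RSB asymptotic Gibbs measures in the diluted spin glass models. \emph{J. Statist. Phys.} \textbf{162} (2016), 1--42.
\bibitem{Note} D. Panchenko. \emph{Ghirlanda--Guerra identities and cavity equations for diluted spin glass models}. arXiv:2610.39542 (2026).
\bibitem{MPformula} D. Panchenko. \emph{The M\'ezard-Parisi formula}. arXiv:2610.39545 (2026).
\bibitem{FdS} D. Panchenko. \emph{The M\'ezard--Parisi ansatz via the Franz--De Sanctis identities}. arXiv:2612.20232 (2026).
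\bibitem{PT} D. Panchenko and M. Talagrand. Bounds for diluted mean-fields spin glass models. \emph{Probab. Theory Related Fields} \textbf{130} (2004), 319--336.
\end{thebibliography}
\end{document}
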